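\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\add}{\mathit{add}}
\newcommand{\mul}{\mathit{mul}}
\newcommand{\pow}{\mathit{pow}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\run}{\mathit{run}}
\newcommand{\fibs}{\mathit{fibs}}
\newcommand{\eqp}{\mathit{eq}}
\newcommand{\fix}{\mathit{fix}}
\newcommand{\id}{\mathit{id}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Tier}{\mathrm{Tier}}
\newcommand{\Nat}{\mathbb{N}}

\begin{document}
\title{Higher Types Instead of Induction:\\ Coinductive Uniform Proofs for Arithmetic Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Komendantskaya and Li presented the Horn clause definition of the Fibonacci stream as a program beyond coinductive uniform proofs, because it appears to need induction. We prove it in their calculus \emph{co-hohh}, by quantifying over functions. We then determine the strength of the calculus on programs that generate streams or trees by recurrences over addition, multiplication and exponentiation. For a recurrence without dead variables or degenerate values, the existence of the answer is provable exactly when the values grow elementarily, and exactly when no value is fed back through an exponent. With equality tests added, the calculus is complete for polynomial recurrences whose feedback is additive. On streams, the type order of proofs gives an infinite strict hierarchy. Higher types are needed even when all data are finite: whatever lemmas are used, the Fibonacci loop requires quantifiers of order~1, and its multiplicative variant requires order~2.
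\end{abstract}

\section{Introduction}\label{sec:intro}

The following Horn clauses define addition of unary numerals and the Fibonacci stream:

\medskip\noindent
(1) $\forall y\ (\add\ 0\ y\ y)$\\
(2) $\forall x\,y\,z\ (\add\ x\ y\ z\supset\add\ (s\,x)\ y\ (s\,z))$\\
(3) $\forall x\,y\,z\,t\ (\add\ x\ y\ z\land\fibs\ y\ z\ t\supset\fibs\ x\ y\ [x\,|\,t])$
\medskip

\noindent The goal $\exists t\ \fibs\ 0\ (s\,0)\ t$ is true in the greatest complete Herbrand model, although resolution on it never finishes. \emph{Coinductive uniform proofs}~\cite{KL19,BKL19} were designed to give finite proofs of such goals. One establishes a lemma by a guarded fixed point rule and then derives the goal from it. There are four calculi, of which the strongest, \emph{co-hohh}, admits higher-order hereditary Harrop lemmas.

Komendantskaya and Li~\cite{KL19} make two informal claims about the strength of these calculi. First, they match the division between higher-order and first-order calculi with the division between proofs that do and do not build infinite data. Second, they argue that clauses (1)--(3) are beyond even \emph{co-hohh}. A proof seems to require the totality of $\add$, which is an inductive fact, and they propose adding an induction rule. This raises two questions. \emph{How much inductive reasoning does co-hohh already contain? What are its higher types needed for?}

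Let us represent a number $n$ by the function $s^n$, and put
\begin{align*}
T(f)&:=\forall x\,y\,z\ (\add\ x\ y\ z\supset\add\ (f\,x)\ y\ (f\,z)),\\
W&:=\fix\ F.\ \lambda f\,g.\ [f\,0\mid F\ g\ (f\circ g)],\\
L&:=\forall f\,g\ \big(T(f)\land T(g)\supset\fibs\ (f\,0)\ (g\,0)\ (W\,f\,g)\big).
\end{align*}
The property $T$ holds of the identity, holds of $s$ by (2), and is closed under composition. To prove $L$, resolve its head with (3), taking $z=f\,(g\,0)$. The first premise follows from $T(f)$ and (1). The second follows from the coinductive hypothesis at $g$ and $f\circ g$. The instance $f=\id$, $g=s$ now gives the goal. So the Fibonacci stream needs no induction.

Was the quantification over functions necessary? It was, even if we delete the stream argument and ask only for a proof that the loop runs forever. Does the method survive if (3) multiplies instead of adding? It does, but the order of the types must go up. With exponentiation there is no proof at all. Table~\ref{tab:fib} shows these cases.

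\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
Recurrence & \ Start\ \ & \ With the stream\ \ & \ Without the stream\\\hline
$a_{n+2}=a_n+a_{n+1}$\ \ & $0,1$ & 1 & 1\\
$a_{n+2}=a_n\cdot a_{n+1}$ & $1,2$ & 2 & 2\\
$a_{n+2}=a_n^{\,a_{n+1}}$ & $2,2$ & unprovable & unprovable
\end{tabular}
\medskip
\caption{\textbf{Least type order of a proof.} First-order proofs have order 0.}\label{tab:fib}
\end{table}

Our results concern the programs obtained from (3) by allowing several arithmetic steps and several recursive calls. They advance the existing theory as follows.
\begin{itemize}
\item We characterise provability (Theorem~\ref{thm:main}). In the absence of dead variables and degenerate values, \emph{co-hohh} proves that the answer exists as soon as \emph{some} term denotes it. Hence no sound induction rule proves more of these goals, as long as witnesses are terms. The criterion is decidable, and the lemma is computed from the program.
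\item We prove completeness in the presence of equality tests, when there is no exponentiation and no feedback through a multiplication (Theorem~\ref{thm:tests}).
\item We show that \emph{co-hohh} splits into an infinite strict hierarchy by type order (Theorem~\ref{thm:hier}). The guarded terms of~\cite{KL19,BKL19} cannot denote the Fibonacci stream, so induction alone would not have repaired that example.
\item We separate orders 0, 1 and 2 on goals whose derivations contain only finite terms (Theorem~\ref{thm:finite}). The lower bounds allow any number of lemmas, with implications nested to any depth. The unprovability result of~\cite{KRB20}, in comparison, concerns cut-free proofs.
\end{itemize}

Section~\ref{sec:prelim} fixes the calculus. Section~\ref{sec:upper} constructs proofs, and Section~\ref{sec:limits} shows where they stop. Section~\ref{sec:finite} treats finite data. Section~\ref{sec:concl} discusses related work and what remains open.

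\section{Preliminaries, Orders of Proofs}\label{sec:prelim}

As in~\cite{BKL19}, the types of variables are built from one base type $\iota$. We put $\mathrm{ord}(\iota)=0$ and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$. \emph{Terms} are simply typed $\lambda$-terms with a binder $\fix$, over a finite first-order signature. They are understood in $\eta$-long form, and are compared up to $\beta$-conversion and unfolding of $\fix$. A closed term $t:\iota$ has a finite or infinite B\"ohm tree $t^T$. Unproductive positions are labelled by $\bot$, which we treat as one more constant. We identify $n\in\Nat$ with $s^n\,0$.

A \emph{program} $P$ is a finite set of first-order Horn clauses. A \emph{derivation} is a possibly infinite tree of clause instances over finite and infinite trees, in which the body atoms of each node are the heads of its children. Its \emph{skeleton} retains only the clause names. The greatest complete Herbrand model $\mathcal M_P$ consists of the tree-atoms that have a derivation.

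The lemmas of \emph{co-hohh} are the \emph{core formulae}
\[M::=A\mid M\land M\mid M\supset M\mid\forall x{:}\tau\ M .\]
We write $\Gamma\vdash M$ for intuitionistic derivability modulo conversion. Long normal derivations are uniform proofs~\cite{MNPS91}, so we may reason freely in natural deduction. By distributing $\forall$ and $\supset$ over $\land$ and moving quantifiers outwards, each core formula splits into finitely many \emph{clauses} $\forall\vec x\,(M_1\land\dots\land M_n\supset A)$. The rule \textsc{co-fix} and the guarded rules of~\cite{KL19} then amount to the following.

\begin{definition}[Coinductive uniform proofs]\label{def:cup}
Let $M$ be a closed core formula. We write $\Gamma\looparrowright M$ if for each clause $\forall\vec x\,(M_1\land\dots\land M_n\supset A)$ of $M$, with $\vec x$ fresh, some clause of $\Gamma$ has an instance $N_1\land\dots\land N_l\supset A$ such that
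\[\Gamma,M,M_1,\dots,M_n\vdash N_j\qquad(1\le j\le l).\]
A \emph{proof} of a closed atom $A$ from $P$ consists of lemmas $L_1,\dots,L_r$ with $P,L_1,\dots,L_{i-1}\looparrowright L_i$ for all $i$, and $P,L_1,\dots,L_r\vdash A$. A proof of $\exists t\,A$ is a proof of a closed instance of $A$.
\end{definition}

Our lower bounds apply to all such proofs. The proofs we construct use a single lemma.

\begin{definition}[Order]
A term or proof has \emph{order $k$} if its $\fix$-bound variables have order at most $k+1$ and all its other variables have order at most $k$.
\end{definition}

Proofs in \emph{co-fohh} have order 0. So does the $\beta$-normal form of any closed term of type $\iota$ that is guarded in the sense of~\cite{KL19} or~\cite{BKL19}. By $\lambda$-lifting, the tree of a closed term of type $\iota$ and order $k$ is generated by a recursion scheme of order $k+1$. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

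\begin{proposition}[Kartzow and Parys]\label{prop:kp}
For every $\bot$-free tree generated by a recursion scheme of order $k+1$ there is a constant $c$ such that each finite subtree rooted at depth $n$ has height at most $\exp_k(c(n+1))$.
\end{proposition}

This is~\cite[Theorem~1.1]{KP12}, applied to the collapsible pushdown system of the scheme~\cite{HMOS08}. A longer path from the node would yield infinitely many paths from it. See also~\cite{Kob13}.

The soundness theorem of~\cite{KL19} covers Horn-shaped lemmas of order 0. We need soundness for all core formulae, with some extra information.

\begin{lemma}[Extraction]\label{lem:extract}
If a closed atom $A$ has a proof from $P$, then $A^T$ has a derivation whose skeleton is generated by a recursion scheme. In particular, $A^T\in\mathcal M_P$.
\end{lemma}

Appendix~\ref{app:extract} proves this by step-indexed realisability.

\section{Coinductive Proofs for Recurrences}\label{sec:upper}

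From now on we omit the outer quantifiers of program clauses. The \emph{arithmetic clauses} are (1), (2) and

\medskip\noindent
(4) $\mul\ 0\ y\ 0$\\
(5) $\mul\ x\ y\ z\land\add\ y\ z\ v\supset\mul\ (s\,x)\ y\ v$\\
(6) $\pow\ y\ 0\ (s\,0)$\\
(7) $\pow\ y\ x\ z\land\mul\ y\ z\ v\supset\pow\ y\ (s\,x)\ v$

\begin{definition}[Recurrences]
A \emph{recurrence} $R$ consists of
\begin{itemize}
\item a tuple $\vec x$ of distinct variables, called \emph{registers};
\item a sequence of \emph{assignments} $z:=u+v$, $z:=u\cdot v$ or $z:=u^v$, each computing a new variable from registers or earlier variables;
\item a tuple $\vec o$ of variables, called \emph{outputs};
\item \emph{calls} $\vec u_1,\dots,\vec u_b$ with $b\ge1$, each a tuple of variables as long as $\vec x$.
\end{itemize}
Let $B$ be the conjunction of the atoms $\add\ u\ v\ z$, $\mul\ u\ v\ z$ and $\pow\ u\ v\ z$ that express the assignments. The program $P_R$ consists of the arithmetic clauses and, for a constructor $\mathit{cons}$ of suitable arity,

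\medskip\noindent
\textup{(8)} $B\land\gen\ \vec u_1\ t_1\land\dots\land\gen\ \vec u_b\ t_b\supset\gen\ \vec x\ (\mathit{cons}\ \vec o\ t_1\dots t_b)$\\
\textup{(9)} $B\land\run\ \vec u_1\land\dots\land\run\ \vec u_b\supset\run\ \vec x$
\end{definition}

Initial values $\vec a$ in $\Nat$ determine a $b$-ary tree of valuations, the \emph{computation}. Each node executes the assignments and passes the values of $\vec u_i$ to the registers of its $i$th child. An arithmetic atom whose first two arguments are numerals is derivable only with the correct third argument, and its derivation is unique and finite. So $\run\ \vec a$ has exactly one derivation, and all terms in it are finite. Likewise $\gen\ \vec a\ t$ is derivable for exactly one tree $t$, the \emph{answer}.

\begin{example}[Fibonacci recurrences]\label{ex:fib}
The recurrence $\mathrm{Fib}_+$ has registers $x,y$, assignment $z:=x+y$, output $x$ and call $(y,z)$. Its clause (8) is clause (3). Replacing the assignment by $z:=x\cdot y$ gives $\mathrm{Fib}_\times$.
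\end{example}

The \emph{dependency graph} of $R$ has edges $u\to z$ and $v\to z$ for each assignment, and an edge from each component of each call to the corresponding register. The edge $v\to z$ of an assignment $z:=u^v$ is an \emph{exponent edge}.

\subsection{Numerals That Carry Their Own Induction}

Put $\tau_0=\iota$ and $\tau_{j+1}=\tau_j\to\tau_j$. For $k\ge2$, a \emph{$k$-numeral} is a tuple $X=(X_2,\dots,X_k)$ of terms $X_j:\tau_j$. Its \emph{value} is the term $|X|:=X_2\ s\ 0$. We drop surplus components silently. A number $n$ gives the $k$-numeral with components $\lambda f\,x.\,f^n\,x$. Define
\[(X+Y)_j:=\lambda f.\ X_jf\circ Y_jf,\qquad(X\cdot Y)_j:=X_j\circ Y_j,\qquad(X^Y)_j:=Y_{j+1}\,X_j .\]

A \emph{relation} is a core formula $\varphi(x_1,\dots,x_r)$ with distinguished variables $x_i:\tau_{j_i}$. Let $\vec y$ be its other free variables. Its \emph{lift} $\varphi^+$ and its \emph{induction formula} are
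\begin{align*}
\varphi^+(f_1,\dots,f_r)&:=\forall\vec x\ \big(\varphi(x_1,\dots,x_r)\supset\varphi(f_1x_1,\dots,f_rx_r)\big),\\
\Ind_\varphi(X)&:=\forall\vec y\ \varphi^{++}(X_{j_1+2},\dots,X_{j_r+2}).
\end{align*}
For a single variable $x:\iota$, the formula $\Ind_\varphi(X)$ lets us pass from $\varphi(0)$ and $\forall x\,(\varphi(x)\supset\varphi(s\,x))$ to $\varphi(|X|)$. The next lemma uses no program clauses.

\begin{lemma}\label{lem:ind}
For every relation $\varphi$, the formula $\Ind_\varphi$ provably holds of every number and is closed under $+$ and $\cdot$. Moreover, $\Ind_\varphi(X),\Ind_{\varphi^+}(Y)\vdash\Ind_\varphi(X^Y)$.
\end{lemma}
\begin{proof}
Any lift $\psi^+$ holds of identity functions and is closed under componentwise composition. For $\psi=\varphi$ this gives $\Ind_\varphi(0)$ and closure under sums. For $\psi=\varphi^+$ it gives $\Ind_\varphi(1)$ and closure under products. The last claim is instantiation followed by modus ponens.\qed
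\end{proof}

We apply this to three relations, each with a parameter $y$:
\[\alpha(x,z):=\add\ x\ y\ z,\quad\mu(x,z):=\mul\ x\ y\ z,\quad\pi(x,f):=\pow\ y\ x\ (f\,0)\land T(f).\]
Note that $T(f)$ is equivalent to $\forall y\ \alpha^+(f,f)$. Let $\psi$ range over $\alpha,\mu,\pi$ and their iterated lifts. Define $\Num_k(X)$ as the conjunction of those finitely many $\Ind_\psi(X)$ that mention only $X_2,\dots,X_k$.

\begin{lemma}\label{lem:num}
The following are derivable from the arithmetic clauses, for $k\ge2$.
\begin{enumerate}
\item $\Num_k$ holds of every number, and $\Num_{k+1}(X)$ implies $\Num_k(X)$.
\item $\Num_k(X)$ and $\Num_k(Y)$ imply $\Num_k(X+Y)$ and $\add\ |X|\ |Y|\ |X+Y|$. They also imply $\Num_k(X\cdot Y)$ and $\mul\ |X|\ |Y|\ |X\cdot Y|$.
\item $\Num_k(X)$ and $\Num_{k+1}(Y)$ imply $\Num_k(X^Y)$ and $\pow\ |X|\ |Y|\ |X^Y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims about $\Num_k$ follow from Lemma~\ref{lem:ind}. For the atoms, note that $T(f)$ and (1) give $\add\ (f\,0)\ z\ (f\,z)$ for all $z$. We first show
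\[\Num_2(X),\ T(f)\ \vdash\ T(X_2f)\land\mul\ |X|\ (f\,0)\ (X_2\,f\,0).\tag{$*$}\]
The first conjunct follows from $\Ind_\alpha(X)$. For the second, take $y=f\,0$. Clause (5) gives $\mu^+(s,f)$, so $\Ind_\mu(X)$ gives $\mu^+(X_2s,X_2f)$. Apply this to (4).

Since $T(s)$ holds, $(*)$ yields $T(X_2s)$ and $T(Y_2s)$. The former gives the $\add$ atom. The latter gives the $\mul$ atom, by $(*)$ with $f=Y_2s$.

For $\pow$, take $y=|X|$. Then $\pi(0,s)$ holds by (6), and $\pi^+(s,X_2)$ holds by $(*)$ and (7). So $\Ind_\pi(Y)$ gives $\pi(Y_2\,s\,0,\ Y_3\,X_2\,s)$, whose first conjunct is the required atom.\qed
\end{proof}

\subsection{Building the Coinductive Hypothesis}

\begin{proposition}\label{prop:upper}
Suppose that no cycle of the dependency graph contains an exponent edge. Let $h(u)$ be $2$ plus the largest number of exponent edges on a path from $u$. Then, for all $\vec a$,
\begin{enumerate}
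\item $\exists t\ \gen\ \vec a\ t$ has a proof of order $\max_u h(u)$;
\item $\run\ \vec a$ has a proof of order $2$ without fixed point terms.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $h$ does not increase along edges, and decreases along exponent edges.

\emph{Part 1.} For each register $x$ take an $h(x)$-numeral of fresh variables, and write $\vec X$ for all of these. Executing the assignments on numerals gives an $h(u)$-numeral for every variable $u$. Write $\vec O$ and $\vec U_i$ for the numerals of the outputs and the calls. Put
\begin{align*}
W&:=\fix\ F.\ \lambda\vec X.\ \mathit{cons}\ |\vec O|\ (F\,\vec U_1)\dots(F\,\vec U_b),\\
L&:=\forall\vec X\ \Big(\textstyle\bigwedge_x\Num_{h(x)}(X)\supset\gen\ |\vec X|\ (W\vec X)\Big),
\end{align*}
where $X$ is the numeral of $x$. Resolve the head of $L$ with (8), replacing each variable by the value of its numeral and $t_i$ by $W\vec U_i$. Going through the assignments, Lemma~\ref{lem:num} proves each atom of $B$, and $\Num_{h(u)}$ for the numeral of each $u$. Each remaining premise therefore follows from the coinductive hypothesis at $\vec U_i$. Thus $P_R\looparrowright L$. Instantiating $L$ with the numerals of $\vec a$ proves the goal.

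\emph{Part 2.} Core formulae can imitate an existential quantifier by
\[\mathsf E z\ \varphi:=\textstyle\bigwedge_p\forall\vec v\ \big(\forall z\,(\varphi\supset p\ \vec v)\supset p\ \vec v\big),\]
where $p$ ranges over the predicates of $P_R$. The usual introduction rule is derivable. So is elimination into any core formula, because its clauses have atomic heads. Using only $2$-numerals, put $\Tier_2:=\Num_2$ and
\begin{align*}
\eta_k(x)&:=\mathsf E Z\ \big(\Tier_k(Z)\land\pow\ y\ x\ |Z|\big),\\
\Tier_{k+1}(X)&:=\Tier_k(X)\land\Ind_{\eta_k}(X).
\end{align*}
By Lemma~\ref{lem:ind}, each $\Tier_k$ holds of all numbers and is closed under $+$ and $\cdot$. Assume $\Tier_k(X)$ and take $y=|X|$. Then $\eta_k(0)$ holds with $Z=1$, and $\eta_k^+(s)$ holds by passing from $Z$ to $X\cdot Z$. Hence
\[\Tier_k(X),\ \Tier_{k+1}(Y)\ \vdash\ \mathsf E Z\ \big(\Tier_k(Z)\land\pow\ |X|\ |Y|\ |Z|\big).\tag{$**$}\]
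Now take a fresh $U:\tau_2$ for \emph{every} variable $u$ of $R$. Let $\vec X$ be those of the registers, and let $B'$ be $B$ with each $u$ replaced by $|U|$. Let $L$ be the universal closure of
\[\textstyle\bigwedge_u\Tier_{h(u)}(U)\land B'\supset\run\ |\vec X| .\]
Going through the assignments with Lemma~\ref{lem:num} and $(**)$, we derive from $L$ the formula
\[L':=\forall\vec X\ \Big(\textstyle\bigwedge_x\Tier_{h(x)}(X)\supset\run\ |\vec X|\Big).\]
To prove $L$, resolve its head with (9). The atoms of $B'$ are hypotheses, and the calls follow from $L'$. Finally, $L'$ gives the goal.\qed
\end{proof}

\subsection{Equality Tests}

So far all goals were true. A recurrence \emph{with tests} may also have atoms $\eqp\ u\ v$ in $B$, where $\eqp$ is defined by the clause $\eqp\ x\ x$. Tests add no edges to the dependency graph. The goals are now true exactly when all tests succeed at all nodes. For example, a goal can express $F_0^2+\dots+F_n^2=F_nF_{n+1}$ for all $n$, where $F_n$ are the Fibonacci numbers.

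\begin{theorem}[Completeness for additive feedback]\label{thm:tests}
Let $R$ be a recurrence with tests that has no exponentiation, and in which no cycle passes through the result of a multiplication. Each of the goals $\run\ \vec a$ and $\exists t\ \gen\ \vec a\ t$ is true in $\mathcal M_{P_R}$ if and only if it has a proof of order $2$.
\end{theorem}
\begin{proof}
Provable goals are true by Lemma~\ref{lem:extract}. Conversely, suppose that all tests succeed.

Give a variable $u$ weight $2^e$, where $e$ is the largest number of multiplications on a path to $u$. Then $u$ is a polynomial over $\Nat$ in the registers, of weighted degree at most its weight. Let $V$ be the additive monoid of polynomials over $\Nat$ whose weighted degree is at most the largest weight. Substituting a call for the registers maps $V$ into $V$.

For $p,q\in V$, write $p\sim q$ if they agree at every node of the computation. This congruence contains the tests and is preserved by the calls. By R\'edei's theorem~\cite{Red65}, every congruence on a finitely generated free commutative monoid is finitely generated. Fix a finite set $E$ of generators of $\sim$.

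For $f,g:\tau_1$, let $f\approx g$ say that $\eqp\ (Cf)\ (Df)$ and $\eqp\ (Cg)\ (Dg)$ imply each other for all $C,D:\tau_1\to\iota$. Provably, $\approx$ is an equivalence, is respected by every $H:\tau_2$, and implies $\eqp\ (f\,0)\ (g\,0)$. Say that $f$ and $g$ \emph{commute} if $f\circ g\approx g\circ f$. Let $\Theta(\vec X)$ state the following, for all $X,Y$ among the $2$-numerals $\vec X$ and all $f,g$:
\begin{enumerate}
\item[(i)] $X\,\id\approx\id$, and if $f,g$ commute, then $Xf,g$ commute and $X(f\circ g)\approx Xf\circ Xg$;
\item[(ii)] $X(Yf)\approx Y(Xf)$;
\item[(iii)] $p(\vec X)f\approx q(\vec X)f$ for $(p,q)\in E$.
\end{enumerate}
Assume $\Theta(\vec X)$, and let $f,g$ commute (possibly $g=f$). Let $G$ consist of the terms built from $f,g,\id$ by composition and application of members of $\vec X$. By (i), the terms that commute with a given term are closed under these operations. Using this twice shows that $G$ is a commutative monoid modulo $\approx$. The members of $\vec X$ act on it as commuting endomorphisms.

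Consequently, every expression built from $\vec X,0,1$ by $+$ and $\cdot$ acts on $G$ as an endomorphism that depends only on its polynomial. All such expressions therefore satisfy (i) and (ii). Also, (iii) extends from $E$ to all of $\sim$. Taking $f=s$ proves the tests. Since the calls preserve $\sim$, we obtain $\Theta(\vec U_i)$ for each call. The same reasoning for expressions built from $0,1$ alone proves $\Theta(\vec a)$, because $p(\vec a)=q(\vec a)$ for $(p,q)\in E$.

Now add $\Theta(\vec X)$ to the premises of $L$ in Part~1 of Proposition~\ref{prop:upper}, where $h=2$. For $\run$, omit the argument $W\vec X$.\qed
\end{proof}

\section{Limits of Coinductive Uniform Proofs}\label{sec:limits}

We return to recurrences without tests. Call $(R,\vec a)$ \emph{proper} if every variable has a path to an output, all initial values are positive, and the base of each exponentiation is at least $2$ at every node. The last two conditions hold, for instance, if all initial values are at least $2$. In a proper computation, values never decrease along edges, where an edge of the $i$th call leads to the $i$th child. Along an exponent edge, a value $a$ increases to at least $2^a$.

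\begin{theorem}[Provability of recurrences]\label{thm:main}
For proper $(R,\vec a)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\exists t\ \gen\ \vec a\ t$ has a proof.
\item[(b)] $\run\ \vec a$ has a proof.
\item[(c)] $\run\ \vec a$ has a proof of order $2$ without fixed point terms.
\item[(d)] The answer is the tree of a closed term.
\item[(e)] For some $k$ and all $n$, the values at depth $n$ are at most $\exp_k(n)$.
\item[(f)] No cycle of the dependency graph contains an exponent edge.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper}, (f) implies (a) and (c). Trivially (c) implies (b). By Lemma~\ref{lem:extract} and uniqueness of the answer, (a) implies (d).

Assume (d), and let $m$ be the number of variables. A value at depth $n$ is bounded by an output at depth at most $n+m$. That output is a finite subtree of the answer, so Proposition~\ref{prop:kp} gives (e).

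Finally, suppose that a cycle contains an exponent edge $v\to z$. It contains some number $l\ge1$ of call edges. Following it $n$ times, we reach a node at depth $ln$ where $v\ge\exp_n(1)$. This refutes (e). Moreover, the unique derivation of $\run\ \vec a$ has a finite $\pow$ subderivation at depth $ln+1$, of height at least $\exp_n(1)$. By Proposition~\ref{prop:kp}, no recursion scheme generates its skeleton. So Lemma~\ref{lem:extract} refutes (b).\qed
\end{proof}

For the goals $\run\ \vec a$, order 2 is thus enough. For the existential goals no fixed order is.

\begin{theorem}[Hierarchy]\label{thm:hier}
For every $k\ge1$ there are a recurrence generating a stream and initial values $\vec a$ such that $\exists t\ \gen\ \vec a\ t$ has a proof of order $k$, but none of order $k-1$.
\end{theorem}
\begin{proof}
For $k=1$ take $\mathrm{Fib}_+$ from $0,1$, with the proof in Section~\ref{sec:intro}. For $k\ge2$ take registers $y_0,e$, both initially $2$, and assignments $z:=y_0\cdot y_0$ and $y_{j+1}:=e^{y_j}$ for $j<k-2$. The output is $y_{k-2}$ and the call is $(z,e)$. Proposition~\ref{prop:upper} gives a proof of order $k$, and the $n$th output is $\exp_k(n)$.

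A proof of order $k-1$ would contain a term of order $k-1$ denoting the answer. By Proposition~\ref{prop:kp}, the $n$th output would be at most $\exp_{k-1}(c(n+2))$. This is false in both cases.\qed
\end{proof}

In particular, no term of order 0 denotes the Fibonacci stream. A sound calculus whose witnesses are the guarded terms of~\cite{KL19,BKL19} cannot prove its existence, with or without induction.

\section{Higher Types Are Needed for Finite Data}\label{sec:finite}

The lower bounds of Theorem~\ref{thm:hier} measure the witness. The goals $\run\ \vec a$ have no witness, and require a different argument.

\begin{theorem}[Separation on finite data]\label{thm:finite}
\begin{enumerate}
\item For $\mathrm{Fib}_+$, the goal $\run\ 0\ 1$ has a proof of order $1$, but no proof in which all quantified variables have order $0$.
\item For $\mathrm{Fib}_\times$, the goal $\run\ 1\ 2$ has a proof of order $2$, but no proof in which all quantified variables have order at most $1$.
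\end{enumerate}
The lower bounds allow fixed point terms of any order.
\end{theorem}

We shall build a Kripke model in which the loop stops after a nonstandard number of rounds, because the next value lies outside the domain. The difficulty is to keep the coinductive rule valid.

Let $b_0=1$, $b_1=2$ and $b_{i+1}=b_ib_{i-1}$. Take a model of true arithmetic with a nonstandard element $w$. For standard $k$, let $J_k$ consist of those integers $x$ of the model with
\[|x|\le b_{w-3k}\,b_{w-3k-3}\cdots b_{w-3n}\quad\text{for some standard }n\ge k.\]
For nonstandard $i$, a finite product $b_ib_{i-3}b_{i-6}\cdots$ is less than $b_{i+1}$, by induction on the number of factors. It follows that
\[\begin{gathered}J_k\text{ is a convex subgroup},\qquad b_{w-3k}\in J_k,\qquad b_{w-3k+1}\notin J_k,\\ x\in J_{k+1}\iff x\,b_{w-3k}\in J_k.\end{gathered}\tag{J}\]
Add $w$ and the $J_k$ to the language and pass to an $\aleph_1$-saturated elementary extension. Then (J) still holds.

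Let $\mathfrak S$ be the following reduct, which forgets almost all of multiplication. It has a sort of \emph{integers}, with $1,+,<,J_0$, and a separate sort of \emph{indices}, which are the natural numbers of the model with $<$ and $w$. The sorts are connected by the map $i\mapsto b_i$ and the ternary relation
\[i\ge1\ \land\ |x|\le b_{i-1}\ \land\ z=x\,b_i.\]

\begin{lemma}[Definable segments]\label{lem:segment}
Every nonempty initial segment of the indices $[1,w]$ that is definable in $\mathfrak S$ without parameters has a greatest element.
\end{lemma}

The lemma is proved in Appendix~\ref{app:segment}, by a back-and-forth argument.

\begin{proof}[of Theorem~\ref{thm:finite}]
For the upper bounds, delete the stream argument in Section~\ref{sec:intro}, or apply Proposition~\ref{prop:upper}, respectively. We prove the two lower bounds together.

\smallskip\noindent\textbf{Domain.}
Let $D=\{(x,h)\mid 0\le x\in J_0,\ h\in\Nat\}\cup\{\infty\}$, where $h$ is standard. We say that $(x,h)$ \emph{lies over} $x$. Interpret
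\[\begin{array}{lll}
0=(0,0),\quad&s(x,h)=(x+1,h+1)\quad&\text{for }\mathrm{Fib}_\times,\\
0=(1,0),&s(x,h)=(2x,h+1)&\text{for }\mathrm{Fib}_+.
\end{array}\]
Put $s\,\infty=\infty$, and let all other function symbols be constantly $\infty$. Regard $D$ as a flat domain with bottom $\infty$, and interpret all terms in the continuous type hierarchy over it. This interpretation respects substitution and conversion.

\smallskip\noindent\textbf{Atoms.}
The worlds form the chain
\[0<1<2<\dots<\rho_w<\rho_{w-1}<\dots<\rho_1,\]
consisting of $\Nat$ followed by one world for each index in $[1,w]$. Truth persists downwards: an implication holds at $\rho$ if its conclusion holds at every $\rho'\le\rho$ where its premise does.

Call $(x,y)$ \emph{critical} if $y=b_i$ and $x\le b_{i-1}$ for some $i\in[1,w]$. For $p=(x,h)$, $q=(y,h')$ and $r\in D$, the following atoms fail from the given world upwards. All other atoms hold everywhere.
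\[\begin{array}{l|l|l|l}
\text{Program}&\text{Atom}&\text{Condition}&\text{Fails from}\\\hline
\mathrm{Fib}_\times&\add\ p\ q\ r&r\text{ does not lie over }x+y&h\\
\mathrm{Fib}_\times&\mul\ p\ q\ r&(x,y)\text{ critical, }r\text{ does not lie over }xy&h+h'\\
\mathrm{Fib}_+&\add\ p\ q\ r&(x,y)\text{ critical, }r\text{ does not lie over }xy&h\\
\text{both}&\run\ p\ q&(x,y)=(b_{i-1},b_i),\ i\in[1,w]&\rho_i
\end{array}\]

Call a clause \emph{strong} if, in every instance, the head holds at $\rho$ whenever the premises hold at all worlds strictly below $\rho$. A strong clause holds everywhere. We check that the program clauses are strong, by finding for each failing head a premise that fails earlier.
\begin{itemize}
\item Instances of (1) and (4) never fail, and neither do $\pow$ and $\gen$ atoms.
\item If $\add\ (s\,p)\ q\ (s\,r)$ fails, it fails from $h+1$. Then $\add\ p\ q\ r$ fails from $h$.
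\item If $\mul\ (s\,p)\ q\ v$ fails, it fails from $h+h'+1$. Either $\mul\ p\ q\ r$ fails from $h+h'$, or $r$ lies over $xy$. In the second case $\add\ q\ r\ v$ fails from $h'$.
\item Let $\run\ p\ q$ fail from $\rho_i$. If $r$ does not lie over $b_{i+1}$, the arithmetic premise of (9) fails from a world in $\Nat$. Otherwise $b_{i+1}\in J_0$. Then $i<w$, and $\run\ q\ r$ fails from $\rho_{i+1}$.
\end{itemize}

\noindent\textbf{Quantifiers.}
Variables of type $\iota$ range over $D$. For $\mathrm{Fib}_+$ these are all we need. Each term of type $\iota$ then denotes $\infty$, or $s^n\,0$, or $s^n$ applied to one of its variables.

For $\mathrm{Fib}_\times$, variables of order 1 range over the set $\mathcal C$ of constant functions and translations $\vec d\mapsto d_j+c$, where $c\in D\setminus\{\infty\}$ and $\infty+c=\infty$. This set contains the signature, and is closed under composition because $J_0$ is closed under addition. A variable of order at most 1 is described by one of finitely many \emph{kinds} (constantly $\infty$, another constant, or translation of the $j$th argument) and a parameter in $D\setminus\{\infty\}$.

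Consider a term whose type and free variables have order at most 1, and fix the kinds of its free variables. Replace each $\fix$ by a finite unfolding that starts from the bottom element. The result normalises to a first-order term under $\lambda$-binders. So it denotes either $\infty$ identically, or a constant or translation whose parameter is a fixed $\Nat$-linear combination of $(1,1)$ and the given parameters. Functions of the second form are maximal in $\mathcal C$, so the increasing sequence of unfoldings stabilises. The term itself therefore has a value of one of these two forms.

This has two consequences, for both programs. First, instantiation of quantifiers is sound, and hence so is $\vdash$. Second, truth of a given formula at a world is first-order definable in the disjoint union of $\mathfrak S$ and $(\Nat,+)$. In a disjoint union, every formula is a Boolean combination of formulae of the two parts. So for closed $M$, the set $\{i\mid M\text{ fails at }\rho_i\}$ is definable in $\mathfrak S$ without parameters.

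\smallskip\noindent\textbf{Coinduction.}
Suppose that all clauses of $\Gamma$ are strong, and that $\Gamma\looparrowright M$ using only the permitted quantifiers. Let $M$ hold at all worlds below $\rho$. Take an instance of a clause of $M$ whose premises hold below $\rho$. The formulae $N_j$ of Definition~\ref{def:cup} then hold below $\rho$, so the head holds at $\rho$. It follows that $M$ holds at $\rho$.

Thus there is no least world at which $M$ fails. In particular, $M$ holds throughout $\Nat$, and $\{i\mid M\text{ fails at }\rho_i\}$ is an initial segment of $[1,w]$ with no greatest element. By Lemma~\ref{lem:segment} it is empty. So $M$ holds everywhere, and the previous paragraph shows that its clauses are strong.

By induction on the number of lemmas, every provable atom holds everywhere. Both goals fail at $\rho_1$.\qed
\end{proof}

\section{Conclusions, Related and Future Work}\label{sec:concl}

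Higher types let a coinductive hypothesis carry the induction principles it needs, and renew them after each addition or multiplication. For proper recurrences, this proves the existence of every answer that a term can denote. It also matters when no infinite data are present. Since condition (f) of Theorem~\ref{thm:main} is a test on strongly connected components, finding the lemma requires no search in this class.

The closest earlier work is by Fu~\cite{Fu17}. He uses second-order variables to type non-looping reductions, including a rewriting system for Fibonacci words, and erases proofs to the $\lambda Y$-calculus. Lemma~\ref{lem:extract} combines that erasure with step-indexing~\cite{AM01}. A related soundness argument, through the later modality, is given in~\cite{BKL19}. Heuristics for finding lemmas are developed in~\cite{FKSP16,KRB20}.

The arithmetic of Church numerals, including the change of type in exponentiation, is classical~\cite{Sch75,FLO83}. Recurrences have been computed by iterated pushdown automata~\cite{FS06}, and Xiao and Sun~\cite{XS26} use Church numerals to evaluate polynomials inside recursion schemes. Our lifts are instances of parametricity~\cite{Rey83}. Restricting attention to numbers that satisfy finitely many induction principles follows the method of shortening cuts (see~\cite{HP93}), and the formulae $\Tier_k$ follow Leivant's ramified induction~\cite{Lei95}. Berardi and Tatsuta~\cite{BT17} separate inductive from cyclic proofs by a nonstandard model with few definable sets. Section~\ref{sec:finite} uses the same general strategy, with a different structure.

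We have not characterised provability for arbitrary Horn programs, and our theorems refer to the particular arithmetic clauses given here. We do not know whether Theorem~\ref{thm:tests} extends to multiplicative feedback. Nor do we know whether some program outside our class needs order~3 on finite data.

\appendix
\section{Full Proof of Lemma~\ref{lem:extract} (Extraction)}\label{app:extract}

\emph{Realisers} are closed simply typed terms with products and $\fix$, over a base type $\delta$. There is a constant $\kappa:\delta^l\to\delta$ for each program clause with $l$ premises. The type of a formula is obtained by replacing atoms by $\delta$, $\land$ by $\times$ and $\supset$ by $\to$, and deleting quantifiers. Define $e\Vdash_nM$ for closed $M$ as follows, reading atoms as their trees.
\begin{itemize}
\item $e\Vdash_0A$ always holds. We have $e\Vdash_{n+1}A$ if $e$ converts to $\kappa\,e_1\dots e_l$, and clause $\kappa$ has a tree instance $A_1\land\dots\land A_l\supset A$ with $e_j\Vdash_nA_j$ for all $j$.
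\item $e\Vdash_nM\land N$ if the projections of $e$ are $n$-realisers of $M$ and $N$.
\item $e\Vdash_n\forall x\,M$ if $e\Vdash_nM[x:=t]$ for all closed $t$.
\item $e\Vdash_nM\supset N$ if $e'\Vdash_mM$ implies $e\,e'\Vdash_mN$, for all $m\le n$.
\end{itemize}
The relation is invariant under conversion, downward closed in $n$, and trivial for $n=0$. By induction on derivations, $\Gamma\vdash M$ yields a term that maps $n$-realisers of any closed instance of $\Gamma$ to an $n$-realiser of the same instance of $M$. The term depends neither on $n$ nor on the instance. In particular, we may identify a formula with the conjunction of its clauses.

A \emph{guard} for a clause is a term that, for every $n$ and every closed instance, maps $n$-realisers of the premises to an $(n+1)$-realiser of the head. A guard realises its clause at all $n$. Each $\kappa$ is a guard for its clause.

Suppose that all clauses of $\Gamma$ have guards and $\Gamma\looparrowright M$. For each clause of $M$, form $u(r):=\lambda\vec e.\ g\ d_1\dots d_l$. Here $g$ is the guard of the selected clause of $\Gamma$. The term $d_j$ comes from the derivation of $N_j$, with $r$ standing for $M$ and $\vec e$ for the premises. If $r$ and $\vec e$ are $n$-realisers, then $u(r)\,\vec e$ is an $(n+1)$-realiser of the head.

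Let $U(r)$ be the tuple of these terms. Then $r\Vdash_nM$ implies $U(r)\Vdash_{n+1}M$. So $\fix\ r.\,U(r)$ realises $M$ at every $n$, and its components are guards for the clauses of $M$.

By induction on the number of lemmas, a provable atom $A$ has a single realiser $e$ for all $n$. The tree of $e$ is therefore $\bot$-free, and for each $n$ its first $n$ levels can be consistently instantiated with root $A^T$. The space of trees over a finite signature is compact, and each constraint between a node and a child is closed. Hence all levels can be instantiated at once, which gives a derivation with skeleton $e^T$. Finally, currying and mutual recursion remove the products from $e$, and $\lambda$-lifting turns it into a recursion scheme.\qed

\section{Full Proof of Lemma~\ref{lem:segment} (Definable Segments)}\label{app:segment}

Write $c=O(e)$ if $|c|\le ne$ for a standard $n$. \emph{Residues} are taken modulo standard numbers. The \emph{level} of an integer $c\ne0$ is the greatest index $i$ with $b_i\le|c|$. For nonstandard $i$, the ratio $b_{i+1}/b_i$ is nonstandard. Also, the residues of $b_i$ are then determined by those of $i$, because the sequence is ultimately periodic modulo each standard number.

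A \emph{support} is a pair $(I,G)$. Here $I$ is a countable set of indices that contains $0$ and $w$ and is closed under successor and predecessor. The set $G$ is a countable group of integers that contains $b_i$ for all $i\in I$, and whose nonzero elements have their levels in $I$. A \emph{matching} $\sigma:(I,G)\to(I',G')$ between supports is a pair of bijections with the following properties.
\begin{itemize}
\item On indices, $\sigma$ preserves $0$, $w$, order, successor and residues.
\item On integers, $\sigma$ is an isomorphism of ordered groups with $\sigma b_i=b_{\sigma i}$. It preserves residues, and both membership and non-membership in each $J_k$.
\item If $i\in I$ is nonstandard and $c\in G$ is $O(b_{i+1})$, then $G$ has elements $c'=O(b_{i-1})$ and $c''=O(b_i)$ such that
\[c=c'\,b_i+c''\quad\text{and}\quad\sigma c=(\sigma c')\,b_{\sigma i}+\sigma c''.\tag{D}\]
\end{itemize}
The inverse of a matching is a matching. We show that matchings form a back-and-forth system for $\mathfrak S$.

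\medskip\noindent\textbf{Step 1: adding indices.}
\emph{Suppose that the index part of a matching is extended to a countable set $K\supseteq I$, closed under successor and predecessor, so as to preserve order, successor and residues. Then the matching extends to $(K,G^+)$, where $G^+=G+\sum_{j\in K}\mathbb Zb_j$.}

An element of $G^+$ is a finite sum $c+\sum_{j\in K\setminus I}n_jb_j$ with $c\in G$ and standard $n_j$. Each new $j$ is infinitely far from the level of $c$. So the largest nonzero summand exceeds every standard multiple of the others. It determines the sign of the sum, its membership in each $J_k$, and its level up to $\pm1$. Also, $b_j\in J_k$ exactly when $j\le w-3k$. Hence sending $b_j$ to $b_{\sigma j}$ gives a well-defined map between supports with the first two properties.

Property (D) is additive in $c$, and if a sum as above is $O(b_{i+1})$, then so is each summand. For a summand that is $O(b_i)$, take $c'=0$. Any other summand is either $nb_{i+1}=(nb_{i-1})b_i$, or an element of $G$ of level $i$ or $i+1$. In the last case $i\in I$, so (D) already holds.

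\medskip\noindent\textbf{Step 2: transferring solutions.}
A \emph{condition} is a Boolean combination of formulae $\ell>0$, $m\mid\ell$ and $\ell\in J_k$. Here $m$ is standard, and $\ell$ is an affine form with standard coefficients and constant term in $G$. A \emph{product} is a constraint
\[z=x\,b_i\ \land\ |x|\le n\,b_{i-1},\]
with variables $x,z$, an index $1\le i\in I$ and a standard $n$. A \emph{system} is a finite conjunction of conditions and products. \emph{We claim that a system is solvable if and only if its image under a matching is.}

First, an existential quantifier can be eliminated from a condition, uniformly in the constant terms. We follow the usual procedure for Presburger arithmetic. Since $n\ell\in J_k$ is equivalent to $\ell\in J_k$ for standard $n\ne0$, we may scale the forms so that the variable has coefficient $\pm1$. After a case split, it must lie in one residue class and satisfy finitely many lower and upper bounds. Each bound is a point $t$ or an end of a coset $t+J_k$. Bounds on the same side are nested, so it suffices to test each pair of a lower and an upper bound. Two points are treated as in Presburger arithmetic. If one bound is the end of a coset, the interval is empty or infinite, and in the latter case it meets every residue class. Which case holds depends only on the kinds of the two bounds, the sign of $t'-t$, and the membership of $t'-t$ in the groups involved.

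Products with standard $i$ are conditions. We prove the claim by induction on the number of nonstandard indices used in products, transforming the system and its image in parallel. Give each product a fresh result variable, equated with the old one. Then eliminate all variables that occur in no product. If there are no products, what remains has no variables, and $\sigma$ preserves its truth.

Otherwise let $i$ be the largest index in a product. For each product with index $i$, substitute $x\,b_i$ for its result and delete its equation, keeping the bound on $x$. These $x$ are $O(b_{i-1})$. Every other remaining variable is $O(b_i)$, by the constraints of the other products. So each form becomes
\[H\,b_i+L+c,\]
where $H=O(b_{i-1})$ and $L=O(b_i)$ are linear forms and $c\in G$. We remove the multiplication by $b_i$ as follows.

In a divisibility formula, replace $b_i$ by its standard residue. In the other formulae, if $c$ is not $O(b_{i+1})$, then the form has the sign of $c$ and lies in $J_k$ exactly when $c$ does. If $c=O(b_{i+1})$, use (D) to absorb it into $H$ and $L$. Choose a standard $n$ such that $|L|\le nb_i$ is guaranteed in the system, and correspondingly in its image. Now distinguish cases on $H$.
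\begin{itemize}
\item If $H=e$ for one of the standard integers $|e|\le2n$, the form is $L+e\,b_i$. This is affine with constant term in $G$.
\item If $|H|>2n$, the form has the sign of $H$, and lies in $J_k$ exactly when $H\,b_i$ does. By (J), this is false for $i>w-3k$, true for $i<w-3k$, and equivalent to $H\in J_{k+1}$ for $i=w-3k$.
\end{itemize}
The case distinction is itself a condition. Every choice made is preserved by $\sigma$, so the two new systems again correspond under $\sigma$. They use fewer indices, which proves the claim.

In particular, matchings preserve the ternary relation of $\mathfrak S$ in both directions. Hence they are partial isomorphisms of $\mathfrak S$.

\medskip\noindent\textbf{Step 3: extending matchings.}
Suppose we are given a matching on $(I,G)$ and one further index or integer. Take a countable elementary submodel of our model of arithmetic that contains all of these. Let $K$ be its natural numbers and $G^*$ its integers. Then $(K,G^*)$ is a support.

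By saturation, the index map extends to $K$, preserving order, successor and residues. Indeed, any finite set of these requirements can be met, because an interval between old indices that contains a new index is infinite, and so is its image. Step~1 extends the matching to $(K,G^+)$.

Introduce a variable for each element of $G^*$. Collect all conditions and products over $(K,G^+)$ that are true of these elements. By Step~2, the image of every finite part of this collection is solvable. By saturation, the whole image is solvable. A solution extends $\sigma$ to $G^*$ and preserves addition, order, residues and the $J_k$. It preserves levels, because it preserves the inequalities $b_i\le|c|<b_{i+1}$. It satisfies (D), because $G^*$ is closed under division with remainder by $b_i$ and the corresponding products were included. So it is a matching.

It follows that matchings preserve all formulae of $\mathfrak S$.

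\medskip\noindent\textbf{Step 4: conclusion.}
Let $S$ be a nonempty initial segment of $[1,w]$ with no greatest element, definable without parameters. It contains all positive standard indices, and contains no $w-n$ with $n$ standard. By saturation there are $i\in S$ and $i'\in[1,w]\setminus S$ that are infinitely far from both $0$ and $w$, and are divisible by every positive standard number.

Let $I=\Nat\cup(w+\mathbb Z)$, and let $G$ be generated by the $b_j$ with $j\in I$. The argument of Step~1 shows that $(I,G)$ is a support and that the identity on it is a matching. By Step~1, it extends to a matching that sends $i+n$ to $i'+n$ for every standard integer $n$. So $i$ and $i'$ satisfy the same formulae of $\mathfrak S$. This contradicts $i\in S$ and $i'\notin S$.\qed

\end{document}
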